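# Optimality Certificates for Switched Stochastic Systems with Known Additive Noise and Arbitrary Measurable Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-driven synthesis for partially-known switched stochastic systems should return a strategy for an LTL$_f$ specification together with a certified bound on its distance from optimality. Such bounds are usually derived from a known Lipschitz constant or RKHS norm of the unknown dynamics. We study what can be certified when the dynamics are an *arbitrary measurable function*, the law of the additive noise is known, and the initial state is perturbed by one noise draw.

If the noise has a density, we give a procedure that is sound for all such dynamics. Its optimality gap tends to zero when suitably randomized data cover the state space and either the specification is time-bounded or the noise has unbounded support. For noise with a singular component, this is impossible in general.

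For Gaussian noise and $m$ uniformly drawn samples, we determine the smallest certifiable gap system by system. It is an explicit functional of the near-ties between modes. On bounded dynamics, no sound procedure improves on it, up to constants and an additive $O(m^{-1/2})$. One procedure attains it up to a factor $O(\sqrt{\log\log m})$ and an additive term of the order of the $L^2$ regression error plus $\tilde O(m^{-1/2})$. The functional has order $m^{-1/4}$ in the worst case and $m^{-2/5}$ for smooth systems whose optimal strategy switches transversally.

## 1 Introduction

Switched stochastic systems model plants that choose among finitely many noisy modes, and in applications part of each mode is often unknown. Jackson, Laurenti, Frew and Lahijanian [1] posed the corresponding synthesis problem. Given transition data and a temporal specification, one must find a strategy, bound its satisfaction probability from below, and bound its distance from the best strategy for the true system. Their solution combines Gaussian process (GP) regression with an interval Markov decision process. In their experiments the distance bound is trivial at many states, and it is left open whether the data, the grid or the system is responsible.

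Guarantees of this kind rest on a regularity constant supplied by the user. Work [1, 2] needs a bound on the norm of the unknown dynamics in a reproducing kernel Hilbert space (RKHS). Such a bound is hard to obtain [6], which has motivated attempts to estimate it [7]. Gracia and Lahijanian recently obtained vanishing optimality gaps over bounded horizons, for known models [3] and for unknown ones [4]. The latter result allows unknown, non-additive noise and exact initial states, but it needs a known Lipschitz constant and repeated samples at chosen states. Work [5] estimates a Lipschitz constant, with asymptotic guarantees for smooth transition densities.

The closest work that avoids such constants is [8]. It uses the smoothing effect of the noise to carry PAC guarantees for reachable sets from open-loop samples to the closed loop. That certifies the controller which is returned. Certifying *optimality* requires an upper bound for all the strategies that are not returned. Without regularity, one of them might exploit fine structure of the dynamics that no learner will ever resolve.

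This work shows that such structure can be excluded without being learned. The reason is a feature of the model in [1]: the noise is additive and its law is known, so unresolved structure appears as excess spread in the residuals. Our contributions are the following, all for initial states perturbed by one noise draw.

1. **When optimality can be certified** (Theorems 1 and 2). For any known noise density, we give bounds that are sound for all measurable dynamics. The data may be uniform samples or logged trajectories with randomized modes. Under a coverage condition, the gap vanishes for time-bounded formulas, and for all formulas if the noise has unbounded support. Neither the density nor this last restriction can be dropped in general.

2. **How well it can be certified** (Theorems 3 and 4, the main result). For Gaussian noise and uniform data, we define an explicit quantity $\mathcal E_m(F)$ for each system $F$. One procedure certifies a gap of this order, up to a $\sqrt{\log\log m}$ factor, the regression error and $\tilde O(m^{-1/2})$. For bounded $F$, no sound procedure does better, up to constants and $O(m^{-1/2})$. This includes procedures designed for that particular $F$.

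3. **The value of a norm bound** (Section 6). In the same setting, take dynamics in the squared-exponential RKHS with transversal switching. A known norm bound allows a gap of $\tilde O(m^{-1/2})$. Without one, the optimal gap is $m^{-2/5}$ up to the factor above.

Several ingredients are borrowed. Estimating the error of a regression from held-out residuals, the rate $m^{-1/4}$, and lower bounds by random signs come from the theory of honest confidence sets [9, 10, 11]. Describing optimal accuracy by a modulus follows [12], and margin conditions come from classification [13]. We also use the simulation lemma [14] and weighted Bellman residuals from off-policy evaluation [15, 16]. To our knowledge, the resulting characterization of certifiable optimality is new.

## 2 Problem Formulation

Consider the process
$$\mathbf x_{k+1}=F_{\mathbf u_k}(\mathbf x_k)+\mathbf v_k,\qquad F_u=f_u+g_u, \tag{1}$$
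on $\mathbb R^n$, with modes in a finite set $U$, $|U|\ge2$. The maps $f_u$ are known and the maps $g_u$ are unknown. Both are Borel, and nothing else is assumed about them. The noise is i.i.d. with a known law. Except in Theorem 2(a), it has a density $\nu$, and we write $\nu_z(y)=\nu(y-z)$.

A switching strategy $\pi$ is a Borel map from finite paths to $U$. The initial state is $\mathbf x_0=z+\mathbf v_{-1}$, where the nominal state $z\in\mathbb R^n$ is arbitrary. Exact initial states are discussed after Theorem 1.

Let $X$ be a compact set of volume $|X|>0$, and let $\lambda$ be the uniform distribution on $X$. A Borel map $L$ labels $X$ with sets of atomic propositions. After changing $L$ on a null set, every label that occurs does so on a set of positive volume.

### 2.1 Linear temporal logic on finite traces

As in [1], a path satisfies an LTL$_f$ formula $\varphi$ if some prefix stays in $X$ and has a trace in the language of $\varphi$. This language is recognized by a deterministic finite automaton [17]. Let $\iota$ be its initial state, and write $s\cdot x$ for the successor of $s$ on the letter $L(x)$.

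A non-accepting automaton state is *live* if an accepting state can be reached from it by letters in $L(X)$. Let $S$ consist of $\iota$ and the live states reachable from $\iota$ by such letters through live states. Put
$$S(x)=\{s\cdot x:\ s\in S,\ s\cdot x\text{ is live}\}\subseteq S .$$

Along a path, set $\mathbf s_{-1}=\iota$ and $\mathbf s_k=\mathbf s_{k-1}\cdot\mathbf x_k$. Let $\tau$ be the first $k\ge0$ at which $\mathbf x_k\notin X$ or $\mathbf s_k$ is not live. The path is *accepted* at time $\tau$ if $\mathbf x_\tau\in X$ and $\mathbf s_\tau$ is accepting, and is *rejected* at time $\tau$ otherwise. It satisfies $\varphi$ exactly when it is accepted. We call $\varphi$ *time-bounded* if $\tau$ is bounded over all paths.

Let $P_F^\pi(z)$ be the satisfaction probability, and let $p_F^*(z)=\sup_\pi P_F^\pi(z)$.

### 2.2 Problem Formulation

The data are triples $(x_i,u_i,x_i^+)$. Let $\mathcal G_i$ be generated by the first $i-1$ triples and $x_i$, and let $\mathcal F_i$ be generated by $\mathcal G_i$ and $u_i$.

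**Assumption 1.**

- (a) Given $\mathcal F_{i-1}$, the state $x_i$ has law $\lambda$ or has density $\nu_{z_i}$. The point $z_i$ may depend on the past and need not be known.
- (b) Given $\mathcal G_i$, each mode has probability at least a known $p_0>0$.
- (c) Given $\mathcal F_i$, the state $x_i^+$ has density $\nu_{F_{u_i}(x_i)}$.

One example is *uniform data*, where the $(x_i,u_i)$ are i.i.d. uniform on $X\times U$. Another is a logged trajectory, $x_{i+1}=x_i^+$, under any controller with some random switching. It may be restarted from $z_0$ plus fresh noise whenever $x_i\notin X$.

**Problem 1 (Certified synthesis).** Given $m$ triples and $\delta\in(0,1)$, compute a strategy $\hat\pi$ and functions $\check p,\hat p$ such that, for every Borel $g$, with probability at least $1-\delta$,
$$\check p(z)\le P_F^{\hat\pi}(z)\le p_F^*(z)\le\hat p(z)\qquad\text{for all }z. \tag{2}$$
Make the *gap* $\varepsilon(z)=\hat p(z)-\check p(z)$ as small as possible.

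A procedure satisfying (2) is *sound*. Its gap bounds the distance of $\hat\pi$ from optimality.

*Overview of the Approach.* We fix a model $\hat F$ and construct functions of the residual $x^+-\hat F_u(x)$ whose means measure the model error. Section 4 uses one such average to validate a finite abstraction. Section 5 reweights the average toward states where a small error could change the best mode, and proves that this weighting is optimal.

## 3 Preliminaries

### 3.1 Concentration and testing

We use the following standard facts.

- **Azuma–Hoeffding.** If martingale differences lie conditionally in intervals of length 2, their mean over $m$ steps exceeds $\beta$ with probability at most $e^{-m\beta^2/2}$.
- **Bernstein.** Suppose i.i.d. variables have variance at most $v$ and lie within $M$ of their expectation. Then their mean deviates by more than $\sqrt{2v\ell/m}+2M\ell/(3m)$ with probability at most $2e^{-\ell}$.
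- **Hilbert space means.** The mean of $m$ i.i.d. vectors of norm at most $R$ deviates from its expectation by more than $R(1+\sqrt{2\ell})/\sqrt m$ with probability at most $e^{-\ell}$. This follows from McDiarmid's inequality.
- **Product measures.** $\mathrm{TV}(Q^{\otimes m},P^{\otimes m})\le\frac12\big(e^{m\chi^2(Q\|P)}-1\big)^{1/2}$.

### 3.2 Gaussian Process Regression

Let $\mathcal H_{SE}$ be the RKHS of a squared-exponential kernel on $X$. It is dense in $C(X)$ [20]. We use GP regression only as a source of good models, and soundness never depends on it.

**Lemma 1.** Let the noise be standard Gaussian and the data uniform. Suppose each component of each $g_u$ has $\mathcal H_{SE}$-norm at most $B$. The GP posterior mean $\hat g$, computed with unit noise variance, satisfies
$$\mathbb E\sum_u\|\hat g_u-g_u\|^2_{L^2(\lambda)}\le C(1+B^2)\frac{\log^{n+1}(m+1)}{m},$$
where $C$ does not depend on $g$ or $m$.

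*Proof.* Given the inputs, the mean squared error of each component at $(x,u)$ is at most $(B^2+1)\sigma_m^2(x,u)$, where $\sigma_m^2$ is the posterior variance [19, Prop. 1]. The sum $\sum_{i\le m+1}\sigma_{i-1}^2(x_i,u_i)$ is at most a constant times the maximal information gain, which is $O(\log^{n+1}(m+1))$ [18]. The expectations of the summands are nonincreasing in $i$, so the last is at most their average. ∎

## 4 MDP Abstraction

### 4.1 States and Actions

Let $\mathcal Q_j$ be the partition of $X$ by the labels and the dyadic grid of side $2^{-j}$. We ignore cells of zero volume. Before seeing the data, fix a list $\hat F^1,\hat F^2,\dots$ of all models that are constant and rational on the cells of some $\mathcal Q_j$. A rounded GP mean obtained from separate data can be placed first.

Each model is exactly a finite Markov decision process (MDP). Its states are the cells and one state for the exterior of $X$, and its actions are the modes. It moves from $q$ to $q'$ under $u$ with probability $\int_{q'}\nu_{\hat F_u(q)}$.

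Let $E_j$ denote averaging over the cells of $\mathcal Q_j$, and put
$$o_j=\sup_z\int_X|\nu_z-E_j\nu_z| .$$
The map $z\mapsto\nu_z\mathbf 1_X$ is continuous into $L^1$ and vanishes at infinity, so its range is relatively compact. The contractions $E_j$ converge strongly to the identity. Hence $o_j\to0$.

Let $N_q$ count the $x_i$, $i\le m$, that lie in $q$, and put
$$\mathrm{cov}_j=\min_{q\in\mathcal Q_j}\frac{N_q}{m\lambda(q)} .$$
The data *cover* $X$ if $\inf_j\liminf_m\mathrm{cov}_j>0$.

Uniform data cover $X$ almost surely. So does a restarted trajectory with nondegenerate Gaussian noise. To see this, take a ball $K\ni z_0$ such that $\int_X\nu_z\le\frac12$ for $z\notin K$. If $z_i\notin K$, then $z_{i+1}=z_0$ with conditional probability at least $\frac12$. By the martingale strong law, the lower frequency of $z_i\in K$ is at least $\frac13$. At these steps $\nu_{z_i}$ is bounded below on $X$, and the strong law gives coverage.

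### 4.2 Model Error Bounds

Let $\hat\nu(\omega)=\mathbb Ee^{\mathrm i\omega\cdot\mathbf v}$. Let $\omega$ be uniform on a ball around the origin on which $|\hat\nu|\ge\frac12$. Define
$$\zeta(y)=\tfrac12\Big(1-\operatorname{Re}\mathbb E_\omega\frac{e^{\mathrm i\omega\cdot y}}{\hat\nu(\omega)}\Big),\qquad \chi(e)=\tfrac12\big(1-\mathbb E_\omega\cos(\omega\cdot e)\big).$$
Then $\zeta\in[-\frac12,\frac32]$, $\chi\in[0,1]$, and by Fubini's theorem
$$\mathbb E\,\zeta(e+\mathbf v)=\chi(e). \tag{3}$$
The function $\chi$ is continuous, vanishes only at $0$, and tends to $\frac12$ at infinity. Thus $\underline\chi(r)=\inf_{|e|\ge r}\chi(e)$ is positive for $r>0$.

For model $h$, define
$$\psi_h(x)=\mathbf 1_X(x)\max_u\chi\big(F_u(x)-\hat F^h_u(x)\big),\qquad \bar\zeta_h=\frac1m\sum_{i\le m}\mathbf 1_X(x_i)\,\zeta\big(x_i^+-\hat F^h_{u_i}(x_i)\big).$$
With $\beta_m=\sqrt{2\log(2m^3(m+1)/\delta)/m}$, put
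$$R_m=\min\Big\{1,\ \min_{h,j\le m}\frac{\big[(\bar\zeta_h+\beta_m)/p_0+o_j+\beta_m\big]_+}{\mathrm{cov}_j}\Big\},$$
where division by zero gives $+\infty$. Select a model $\hat F=\hat F^h$ attaining the inner minimum.

**Lemma 2.** Under Assumption 1, the selected model satisfies $\int\psi_h\,d\lambda\le R_m$ with probability at least $1-\delta/(m(m+1))$. Almost surely on the event that the data cover $X$, we have $R_m\to0$.

*Proof.* Fix $h,j\le m$ and write $\psi=\psi_h$. By (3), the $i$-th summand of $\bar\zeta_h$ has $\mathcal G_i$-conditional mean between $p_0\psi(x_i)$ and $\psi(x_i)$.

The $\mathcal F_{i-1}$-conditional mean of $(E_j\psi-\psi)(x_i)$ is zero if $x_i$ has law $\lambda$. Otherwise it equals $\int_X\psi\,(E_j\nu_{z_i}-\nu_{z_i})\le o_j$. Two applications of Azuma–Hoeffding give
$$\frac{p_0}m\sum_i\psi(x_i)\le\bar\zeta_h+\beta_m,\qquad \frac1m\sum_i(E_j\psi-\psi)(x_i)\le o_j+\beta_m .$$
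Each fails with probability at most $\delta/(2m^3(m+1))$. Moreover,
$$\frac1m\sum_iE_j\psi(x_i)\ge\mathrm{cov}_j\int\psi\,d\lambda .$$
A union bound over at most $2m^2$ events proves the first claim.

For the second claim, note that any $\psi:X\to[0,1]$ and $K>0$ satisfy
$$\sup_z\int_X\psi\,\nu_z\le\int(\nu-K)_++K|X|\int\psi\,d\lambda. \tag{4}$$
The listed models are dense among Borel maps for convergence in measure. So for any $\epsilon>0$, some $\psi_h$ has mean at most $\epsilon$ under $\lambda$ and under every $\nu_z$. The martingale strong law gives $\limsup_m\bar\zeta_h\le\epsilon$. Choose $j$ with $o_j\le\epsilon$. Then
$$\limsup_mR_m\le\frac{\epsilon/p_0+\epsilon}{\inf_j\liminf_m\mathrm{cov}_j},$$
and $\epsilon$ is arbitrary. ∎

Let $d(e)=\frac12\|\nu_e-\nu\|_1$, which tends to zero as $e\to0$. Define
$$\rho_m=\frac1m+\inf_{r,K>0}\Big[\sup_{|e|\le r}d(e)+\int(\nu-K)_++\frac{K|X|R_m}{\underline\chi(r)}\Big].$$
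If $R_m\to0$, then $\rho_m\to0$. On the event of Lemma 2, the set where $\max_u|F_u-\hat F_u|>r$ has $\lambda$-measure at most $R_m/\underline\chi(r)$. Applying (4) to its indicator gives
$$\sup_z\int_X\max_ud\big(F_u(y)-\hat F_u(y)\big)\,\nu_z(y)\,dy\le\rho_m. \tag{5}$$

### 4.3 Completeness and Its Limits

Let $p_N^F(z)$ be the maximal probability of acceptance by time $N$. Let $q_N^F(z)$ be the maximal probability of no rejection by time $N$. Then $p_N^F\uparrow p_F^*$, and $q_N^F$ decreases to a limit $q_F^*\ge p_F^*$.

Take $N=\lfloor\rho_m^{-1/2}\rfloor$, let $\hat\pi$ attain $p_N^{\hat F}$, and output
$$\check p=p_N^{\hat F}-N\rho_m,\qquad\hat p=q_N^{\hat F}+N\rho_m .$$
These are computed by backward induction on the product of the finite MDP and the automaton.

**Theorem 1.** Let the noise have a known density, let Assumption 1 hold, and let $g$ be any Borel map.

- (a) With probability at least $1-\delta$, (2) holds simultaneously for all $m$ and all formulas.
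- (b) Almost surely on the event that the data cover $X$, we have $\check p(z)\to p_F^*(z)$ and $\hat p(z)\to q_F^*(z)$ for every $z$.
- (c) If, in addition, $\varphi$ is time-bounded or the noise has unbounded support, then $\sup_z\varepsilon(z)\to0$.

*Proof.* Assume (5). Run $F$ and $\hat F$ under the same strategy, stop on leaving $X$, and couple the transitions maximally while the paths agree. Each state of the model path has a conditional density of the form $\nu_z$. By (5), the paths separate at any given step with probability at most $\rho_m$.

Their laws up to time $N$ are therefore within $N\rho_m\le\sqrt{\rho_m}$ in total variation, for every strategy. This gives
$$p_N^F-2\sqrt{\rho_m}\le\check p\le P_F^{\hat\pi}\le p_F^*\le q_N^F\le\hat p\le q_N^F+2\sqrt{\rho_m}.$$

Part (a) follows by summing the failure probabilities in Lemma 2. By Borel–Cantelli, (5) holds almost surely for all large $m$. Under coverage, $\rho_m\to0$ and $N\to\infty$, which proves (b).

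For (c), we have $q_N^F-p_N^F\le\sup_{\pi,z}\mathbb P(\tau>N)$. This is eventually zero for time-bounded formulas. It is also at most $r_X^{N+1}$, where
$$r_X=\sup_z\int_X\nu_z .$$
The supremum is attained, so $r_X<1$ when the noise has unbounded support. ∎

In case (c), one may collect data until the gap is below any given tolerance. This rule stops almost surely, and its output is correct with probability at least $1-\delta$.

For an exact initial state $x_0\in X$, the same coupling adds $\max_ud(F_u(x_0)-\hat F_u(x_0))$ to the error. This term is at most $\sup_{|e|\le r}d(e)$ outside a set of $\lambda$-measure $R_m/\underline\chi(r)$. Some exceptional set is unavoidable, because changing $g$ at one point does not change the law of the data.

**Theorem 2.** Let the data be uniform and let $m$ be arbitrary.

- (a) Suppose the noise has a singular component of mass $s>0$. There are $X$, $F$ and a time-bounded formula, all independent of $m$, for which every sound procedure has $\varepsilon(0)\ge s/4$ with probability at least $1-2\delta$.
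- (b) Suppose the noise has a density, $\varphi=\mathcal G(\neg Obs)\wedge\mathcal F(Des)$, and $Des\setminus Obs$ contains a translate of the noise support. For every $F$ and $z$, every sound procedure has $\hat p(z)\ge q_F^*(z)$ with probability at least $1-\delta$.

*Proof.* (a) Take a bounded Lebesgue-null set $Z$ with $\mathbb P(\mathbf v\in Z)\ge3s/4$. Take a ball $X\supseteq Z$ with $\mathbb P(\mathbf v\in X)^3\ge1-s/4$. Let $F\equiv0$ and $\varphi=\mathcal X\mathcal X\top$, which asks that $\mathbf x_0,\mathbf x_1,\mathbf x_2\in X$. Then $p_F^*(0)\ge1-s/4$.

Define $F'$ by changing $F$ on $Z$ to a point $z'$ with $\mathbb P(z'+\mathbf v\in X)\le s/4$. If $\mathbf x_0\in Z$, success under $F'$ has probability at most $s/4$. Otherwise $\mathbf x_1\in Z$ with probability at least $3s/4$. In both cases, success has probability at most $1-s/2$. The data have the same law under $F$ and $F'$, so soundness for both gives the claim.

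(b) Fix $a\in(0,1)$, and let $E$ be the set where the fractional part of $ky^{(1)}$ is less than $a$. As $k\to\infty$, we have $\lambda(E\cap X)\to a$ and $\int_E\nu_z\to a$ uniformly in $z$. This follows by approximating the densities in $L^1$ by continuous functions of compact support. Fix $k$ so that all these quantities lie in $[a/2,2a]$.

Obtain $F'$ from $F$ by sending $E$, in every mode, to a point $z^\circ$ with $z^\circ+\mathbf v\in Des\setminus Obs$ almost surely. Run both systems with the same noise under a strategy attaining $q_N^F$. The paths agree up to the first visit to $E$. If the outcome is undecided at that visit, the $F'$-path is accepted at the next step.

The probability of staying undecided and avoiding $E$ through time $N$ is at most $(1-a/2)^{N+1}$. Letting $N\to\infty$ gives $p_{F'}^*(z)\ge q_F^*(z)$. The two data laws are within $2am$ in total variation. Apply soundness for $F'$ and let $a\to0$. ∎

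So, with uniform data, vanishing gaps are possible for all systems and time-bounded formulas exactly when the noise has a density. Part (b) shows that the upper limit in Theorem 1(b) cannot be improved for these reach-avoid tasks. A strategy that can wait forever might eventually find an unobserved shortcut.

## 5 Strategy Synthesis

From now on the data are uniform and the noise is Gaussian with known covariance $\sigma^2I$. We rescale so that $\sigma=1$, and put
$$T=\frac1{1-r_X},\qquad\Lambda=|X|\,\nu(0).$$

### 5.1 The Certifiable Gap

Let $h$ be a bounded function of pairs $(x,s)$ with $x\in X$ and $s\in S(x)$. For $s\in S$, put $h_s(y)=h(y,s\cdot y)$ if $y\in X$ and $s\cdot y$ is live, and $h_s(y)=0$ otherwise. Define
$$\|h\|_*=\max_{s\in S}\sup_z\Big|\int h_s\,\nu_z\Big|\ \le\ \Lambda\int\max_{s\in S(x)}|h(x,s)|\,d\lambda. \tag{6}$$

For such a function $V$ with values in $[0,1]$, set
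$$\tilde V_s(y)=V_s(y)+\mathbf 1\{y\in X,\ s\cdot y\text{ accepting}\},\qquad W_s(z)=\int\tilde V_s\,\nu_z .$$
Differentiating the Gaussian gives $|\nabla W_s|\le\frac12$ and $\|\nabla^2W_s\|\le1$. Hence both $W_s$ and $\nabla W_s$ change by at most $\min(1,|z-z'|)$ between $z$ and $z'$.

**Lemma 3.** For every $F$, $\pi$, $z$, $V$ and $h$,
$$P_F^\pi(z)-W_\iota(z)=\mathbb E\sum_{k<\tau}\big[W_{\mathbf s_k}(F_{\mathbf u_k}(\mathbf x_k))-V(\mathbf x_k,\mathbf s_k)\big],$$
$$\Big|\mathbb E\sum_{k<\tau}h(\mathbf x_k,\mathbf s_k)\Big|\le T\|h\|_* .$$

*Proof.* We have $\mathbb P(\tau\ge k)\le r_X^k$, so $\mathbb E[\tau+1]\le T$.

Let $M_k=\tilde V_{\mathbf s_{k-1}}(\mathbf x_k)$ for $k\le\tau$. Then $\mathbb EM_0=W_\iota(z)$, and $M_\tau$ is the indicator of acceptance. On $\{k<\tau\}$, the bracket is the conditional mean of $M_{k+1}-M_k$. Summing gives the identity.

The second sum equals $\sum_k\mathbf 1\{\tau\ge k\}\,h_{\mathbf s_{k-1}}(\mathbf x_k)$. Given the history before $\mathbf x_k$, the indicator is determined and $\mathbf x_k$ has a density $\nu_{z'}$. So the $k$-th term has mean at most $\mathbb P(\tau\ge k)\|h\|_*$ in absolute value. ∎

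The map $V\mapsto\max_uW_s(F_u(x))$ is a contraction with modulus $r_X$. Let $V^F$ be its fixed point and $W^F$ the associated functions. Lemma 3 shows that $p_F^*=W_\iota^F$.

For a second Borel map $\hat F$, put
$$t(x)=\min\big(1,\max_u|F_u(x)-\hat F_u(x)|\big),\qquad\eta=\|t\|_{L^2(\lambda)} .$$

**Lemma 4.** We have $\sup|W^F-W^{\hat F}|\le T\Lambda\eta$ and $\sup|\nabla W^F-\nabla W^{\hat F}|\le C\eta$, where $C$ depends only on $X$.

*Proof.* Let $D$ be the first supremum. Then $|V^F-V^{\hat F}|\le D+t$. Integrating against $\nu_z$ gives $D\le r_XD+\Lambda\eta$. Integrating against $|\nabla\nu_z|$ gives the second bound. ∎

A *contest* at $x$ is a choice $j=(s,\{u,u'\})$ with $s\in S(x)$ and $u\ne u'$. Its *margin* and *slope* are
$$\gamma_j(x)=2V^F(x,s)-W_s^F(F_u(x))-W_s^F(F_{u'}(x))\ \ge0,$$
$$G_j(x)=|\nabla W_s^F(F_u(x))|+|\nabla W_s^F(F_{u'}(x))|\ \le1 .$$
The margin is small when both modes are nearly optimal. The slope measures how fast a model error can separate them.

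**Definition 1.** For $\Delta\in(0,1]$, let $\theta_j=\Delta G_j^{4/3}$ and $\kappa_j=\max(\theta_j,\gamma_j)$. Define
$$\Psi_\Delta(x)=\max_j\frac{\theta_j^3}{\kappa_j^2},\qquad A(\Delta)=\int\Psi_\Delta\,d\lambda,$$
$$\mathcal E_m(F)=\inf_{0<\Delta\le1}\Big[A(\Delta)+\frac1{m\Delta^3}\Big].$$
Here $0/0$ and empty maxima are zero.

The function $A$ is continuous and nondecreasing. It satisfies
$$A(\Delta)\le\Delta,\qquad A(c\Delta)\le c^3A(\Delta)\quad\text{for }1\le c\le1/\Delta. \tag{7}$$

### 5.2 Synthesis

Fix any Borel model $\hat F$ that is independent of the $m$ samples. Hats denote the quantities of Section 5.1 computed for $\hat F$. Let $\hat u(x,s)$ maximize $\hat W_s(\hat F_u(x))$, and let $\hat\pi$ play $\hat u(\mathbf x_k,\mathbf s_k)$.

Two unknown functions control the error:
$$b(x,s)=\hat W_s(F_{\hat u}(x))-\hat V(x,s),\qquad a(x,s)=\max_u\hat W_s(F_u(x))-\hat W_s(F_{\hat u}(x)).$$
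Lemma 3 gives
$$P_F^{\hat\pi}\ge\hat W_\iota-T\|b\|_*,\qquad p_F^*\le\hat W_\iota+T(\|a\|_*+\|b\|_*). \tag{8}$$

The term $b$ can be estimated without bias. The term $a$ is the gain available to a strategy that knows $F$. It involves a maximum at each state, and the data contain at most one sample per state. We therefore bound it by a quantity that is linear in the squared error. Define
$$w_\Delta(x)=1+\max_j\frac{\hat G_j(x)^2}{\hat\kappa_j(x)} .$$
Since $\hat\theta_j^3=\Delta^3\hat G_j^4$ and $\hat G_j\le1$,
$$w_\Delta\le2/\Delta,\qquad\|w_\Delta-1\|_{L^2(\lambda)}^2=\hat A(\Delta)/\Delta^3. \tag{9}$$

**Lemma 5.** For all $x$ and $s\in S(x)$, we have $0\le a(x,s)\le w_\Delta(x)\,t(x)^2+\hat\Psi_\Delta(x)$.

*Proof.* If $t(x)=1$, use $a\le1\le w_\Delta$. Otherwise take $u\ne\hat u$ and $j=(s,\{u,\hat u\})$. Taylor's theorem gives
$$\hat W_s(F_u(x))-\hat W_s(F_{\hat u}(x))\le\hat G_jt-\hat\gamma_j+t^2 .$$
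This suffices if $\hat G_j=0$. If not, then $\hat G_jt\le\hat G_j^2t^2/\hat\kappa_j+\hat\kappa_j/4$, and
$$\hat\kappa_j/4-\hat\gamma_j\le\hat\theta_j\mathbf 1\{\hat\gamma_j\le\hat\theta_j\}\le\hat\Psi_\Delta. \qquad∎$$

Let $\mathcal D$ be the set of powers of two in $[1/m,1]$, and put
$$\ell=\log\frac{|S|+2\log_2m+2}{\delta},\qquad K=5|U|\,2^{n/2}.$$

For $\Delta\in\mathcal D$, define
$$Y_i^\Delta=5|U|\,w_\Delta(x_i)\Big(1-2^{n/2}e^{-|x_i^+-\hat F_{u_i}(x_i)|^2/2}\Big),$$
$$\beta_\Delta=K\Big(\|w_\Delta\|_{L^2(\lambda)}\sqrt{2\ell/m}+\frac{3\ell}{m\Delta}\Big),\qquad \bar a=\Lambda\min_{\Delta\in\mathcal D}\Big[\frac1m\sum_iY_i^\Delta+\beta_\Delta+\hat A(\Delta)\Big].$$

For $s\in S$, write $s'=s\cdot x_i$. If $s'$ is live and $u_i=\hat u(x_i,s')$, set
$$\xi_i^s=|U|\big(\tilde{\hat V}_{s'}(x_i^+)-\hat V(x_i,s')\big),$$
and otherwise set $\xi_i^s=0$. Define
$$\bar b=\max_{s\in S}\sup_z\Big|\frac{|X|}m\sum_i\xi_i^s\,\nu_z(x_i)\Big|+\frac{\Lambda|U|(1+\sqrt{2\ell})}{\sqrt m}.$$

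The output is $\hat\pi$ together with the following bounds, clipped to $[0,1]$:
$$\check p=\hat W_\iota-T\bar b,\qquad\hat p=\hat W_\iota+T(\bar a+\bar b). \tag{10}$$

### 5.3 Correctness

**Theorem 3.** Let the noise be standard Gaussian, the data uniform, and $\hat F$ independent of the data. For every Borel $F$, with probability at least $1-\delta$, the output (10) satisfies (2) and
$$\sup_z\varepsilon(z)\le C\Big(\sqrt\ell\;\mathcal E_m(F)+\eta+\sqrt{\ell/m}\Big).$$
The constant $C$ depends only on $X$, $|U|$ and $|S|$.

*Proof.* **Estimating $b$.** We have $\mathbb E[\xi_i^s\mid x_i]=b_s(x_i)$ and $|\xi_i^s|\le|U|$.

Let $\mathcal K$ be the RKHS of the kernel $\nu(y-z)$. Each $\nu_y$ has $\mathcal K$-norm $\sqrt{\nu(0)}$, and $\|\cdot\|_\infty\le\sqrt{\nu(0)}\,\|\cdot\|_{\mathcal K}$. The i.i.d. vectors $|X|\,\xi_i^s\,\nu_{x_i}\in\mathcal K$ have expectation $z\mapsto\int b_s\nu_z$. By the Hilbert space bound, except with probability $|S|e^{-\ell}$,
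$$\|b\|_*\le\bar b\le\|b\|_*+C\sqrt{\ell/m}. \tag{11}$$

**Estimating $a$.** A Gaussian integral gives
$$\mathbb E\big[1-2^{n/2}e^{-|e+\mathbf v|^2/2}\big]=1-e^{-|e|^2/4}.$$
The right side lies between $\frac15\min(1,|e|^2)$ and $\min(1,|e|^2)$. Hence
$$\int w_\Delta t^2\,d\lambda\le\mathbb EY_i^\Delta\le5|U|\int w_\Delta t^2\,d\lambda .$$

Also $|Y_i^\Delta|\le Kw_\Delta(x_i)\le2K/\Delta$. By Bernstein's inequality, except with probability $2|\mathcal D|e^{-\ell}$, the sample mean of $Y^\Delta$ is within $\beta_\Delta$ of its expectation for every $\Delta\in\mathcal D$. On this event, Lemma 5 and (6) give $\|a\|_*\le\bar a$.

The total failure probability is at most $\delta$, so (8) proves (2).

**Size of the gap.** We may assume $\ell\le m$, since the gap is at most one. As $|b|\le t$, (6) and (11) give $\bar b\le\Lambda\eta+C\sqrt{\ell/m}$.

Take $\Delta\in\mathcal D$ with $\Delta\ge\eta$. By (9), we have $\mathbb EY_i^\Delta\le10|U|\eta^2/\Delta\le10|U|\eta$. By (9) and the AM–GM inequality,
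$$\beta_\Delta\le C\Big(\sqrt{\ell/m}+\hat A(\Delta)+\frac\ell{m\Delta^3}\Big).$$

Next we compare $\hat A$ with $A$. Lemma 4 gives
$$|\hat G_j-G_j|+|\hat\gamma_j-\gamma_j|\le C(\eta+t(x)).$$
The map $(\theta,\gamma)\mapsto\theta^3/\max(\theta,\gamma)^2$ is Lipschitz on the nonnegative quadrant, with partial derivatives bounded by 3 and 2. The map $G\mapsto\Delta G^{4/3}$ is $\frac43$-Lipschitz on $[0,1]$. Therefore $\hat A(\Delta)\le A(\Delta)+C\eta$, and
$$\bar a\le C\Big(A(\Delta)+\frac\ell{m\Delta^3}+\eta+\sqrt{\ell/m}\Big). \tag{12}$$

Let $\Delta_0$ attain the infimum in Definition 1. Choose $\Delta$ to be the least element of $\mathcal D$ that is at least $\min\{1,\max(\ell^{1/6}\Delta_0,\eta,1/m)\}$. By (7),
$$A(\Delta)\le8\big(\sqrt\ell\,A(\Delta_0)+\eta+1/m\big).$$
Moreover, $\ell/(m\Delta^3)\le\sqrt\ell/(m\Delta_0^3)+\ell/m$. Substituting into (12) completes the proof. ∎

Soundness needs only a lower bound on the transition noise. Suppose $F_u(x)$ is itself random, drawn afresh at each step after the mode is chosen and independently of $\mathbf v_k$. Lemma 5 holds for each draw and can be averaged, and the estimators remain unbiased for the averaged quantities. So (10) is still sound, for example when the true transition variance exceeds the assumed one.

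### 5.4 Optimality

**Theorem 4.** Let the noise be standard Gaussian, the data uniform, and $\delta\le1/8$. Let $F$ be bounded on $X$, and fix $z$. There are $c,C>0$, independent of $m$ and of the procedure, such that every sound procedure satisfies
$$\mathbb P_F\big(\varepsilon(z)\ge c\,\mathcal E_m(F)-Cm^{-1/2}\big)\ge\tfrac12 .$$
The procedure may be randomized and may be designed for $F$. The conclusion also holds if soundness is required only for maps $g$ whose components lie in $\mathcal H_{SE}$.

*Proof.* Write $V,W$ for $V^F,W^F$. If $A(1)<1/m$, then $\mathcal E_m\le2/m$ and the claim is trivial. Otherwise choose $\Delta$ with $\Delta^3A(\Delta)=1/m$, so that $\mathcal E_m\le2A(\Delta)$. The claim is again trivial unless $A(\Delta)>64m^{-1/2}$. Assume this, so that $\Delta^3<m^{-1/2}/64$ and $\Delta<1/4$.

**Step 1: a random perturbation.** At each $x$ with $\Psi_\Delta(x)>0$, choose measurably a contest attaining the maximum. Denote it by $(s(x),\{u,u'\})$ and drop the index $j$. Name the modes so that $|\nabla W_s(F_u(x))|\ge G/2$.

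Let $e(x)$ be the vector of length $4\kappa/G$ in the direction of this gradient, and put
$$\mu(x)=2^{-7}(\theta/\kappa)^3 .$$
Reset $\mu=0$ where $|e|>1$, and put $\mu=0$ and $e=0$ where $\Psi_\Delta=0$.

If $\kappa=\theta$, then $|e|=4\Delta G^{1/3}\le1$. So $|e|>1$ forces $\kappa=\gamma>G/4$, and then $\Psi_\Delta=\Delta^3G^4/\gamma^2\le16\Delta^3$. Where $\mu>0$, direct substitution gives
$$\mu\kappa=2^{-7}\Psi_\Delta,\qquad(\mu|e|^2)^2=\Delta^3\Psi_\Delta/64 .$$
Consequently,
$$\int\mu\kappa\,d\lambda\ge2^{-7}\big(A(\Delta)-m^{-1/2}\big),\qquad\int(\mu|e|^2)^2\,d\lambda\le\frac1{64m}. \tag{13}$$

Split $X$ into $M$ Borel pieces of equal volume. Give each piece an independent uniform sign and an independent uniform number in $[0,1]$. At $x$, if the number of its piece is below $\mu(x)$, add the sign times $e(x)$ to $F_u(x)$. Call the resulting random map $F'$.

**Step 2: the perturbation is hard to detect.** Let $\bar{\mathbb P}$ be the law of the data averaged over $F'$. Two samples share a piece with probability at most $m^2/M$. Otherwise their perturbations are independent. So $\bar{\mathbb P}$ is within $m^2/M$ in total variation of a product $Q^{\otimes m}$.

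Under $Q$, the residual $x^+-F_u(x)$ in the perturbed mode has density
$$(1-\mu)\nu+\tfrac\mu2(\nu_e+\nu_{-e}).$$
Its $\chi^2$-divergence from $\nu$ is $\mu^2(\cosh|e|^2-1)\le(\mu|e|^2)^2$. By (13) and the product bound in Section 3.1,
$$\mathrm{TV}(\bar{\mathbb P},\mathbb P_F)\le0.07+m^2/M. \tag{14}$$

**Step 3: the perturbation raises the optimal value.** Let $u^*(x,s)$ be an optimal mode for $F$, and define
$$b'(x,s)=W_s(F'_{u^*}(x))-V(x,s),\qquad a'(x,s)=\max_{u''}W_s(F'_{u''}(x))-W_s(F'_{u^*}(x))\ \ge0 .$$
Apply Lemma 3 to the system $F'$, the function $V$, and the strategy that attains this maximum. It gives
$$p_{F'}^*(z)-p_F^*(z)\ge\mathbb E\sum_{k<\tau}a'(\mathbf x_k,\mathbf s_k)-T\|b'\|_* .$$

The maps $F'$ are uniformly bounded on $X$, so the initial density and all transition densities are bounded below on $X$. Every state in $S$ is reached from $\iota$ by fewer than $|S|$ letters, each of positive volume. Hence, under any strategy, the expected occupation measure at automaton state $s$ dominates $c_1\lambda$ on $\{x:s\in S(x)\}$. Here $c_1>0$ does not depend on $m$, $M$ or $F'$. Therefore
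$$p_{F'}^*(z)-p_F^*(z)\ge c_1\int a'(x,s(x))\,d\lambda-T\|b'\|_*, \tag{15}$$
where the integral is over $\{\mu>0\}$.

We now average over $F'$ at a fixed $x$. If $u\ne u^*$, the positive sign raises the value of $u$ above that of $u^*$. If $u=u^*$, the negative sign lowers it below that of $u'$. In either case, Taylor's theorem shows that the favorable sign gives
$$a'(x,s(x))\ge G|e|/2-\gamma-|e|^2/2\ge\kappa-|e|^2/2 .$$
That sign is applied with probability $\mu/2$. In $b'$, the linear Taylor term has mean zero. Thus
$$\mathbb E\,a'(x,s(x))\ge\frac{\mu\kappa}2-\frac{\mu|e|^2}4,\qquad|\mathbb E\,b'(x,s)|\le\frac{\mu|e|^2}2\quad\text{for all }s. \tag{16}$$

The integral in (15) is a sum of $M$ independent terms in $[0,1/M]$, so its variance is at most $1/M$. Likewise, $z\mapsto\int(b'-\mathbb Eb')_s\,\nu_z$ is a sum of $M$ independent centered elements of $\mathcal K$, each of norm $O(1/M)$. So $\mathbb E\|b'-\mathbb Eb'\|_*^2=O(1/M)$.

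By (13) and Cauchy–Schwarz, $\int\mu|e|^2d\lambda\le m^{-1/2}$. Combining (6), (13), (15) and (16), with probability tending to one as $M\to\infty$,
$$p_{F'}^*(z)\ge p_F^*(z)+D,\qquad D=2^{-8}c_1A(\Delta)-Cm^{-1/2}.$$

**Step 4: conclusion.** Soundness for each $F'$ gives
$$\bar{\mathbb P}\big(\hat p(z)\ge p_F^*(z)+D\big)\ge1-\delta-o(1).$$
Transfer this to $\mathbb P_F$ by (14). Soundness for $F$ gives $\check p(z)\le p_F^*(z)$ with probability at least $1-\delta$. Letting $M\to\infty$,
$$\mathbb P_F(\varepsilon(z)\ge D)\ge1-2\delta-0.07>\tfrac12 .$$

For the last assertion, note that we used only the inclusion $p^*(z)\in[\check p(z),\hat p(z)]$. Any Borel $g$ is a limit in measure of maps with components in $\mathcal H_{SE}$. Along such a sequence, the data laws converge in total variation, and $p^*(z)$ converges by Lemma 4. If the inclusion has probability at least $1-\delta$ along the sequence, it holds in the limit with the interval enlarged by any $\epsilon>0$. Letting $\epsilon\to0$ gives the inclusion for every Borel $g$. ∎

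**Corollary 1.** In the setting of Theorem 4, let the components of $g$ lie in $\mathcal H_{SE}$, with unknown norm. Compute $\hat F=f+\hat g$ by GP regression on half of the data, and compute (10) on the other half. This procedure is sound for all Borel dynamics. For fixed $\delta$, with probability at least $1-2\delta$ its gap is
$$O\Big(\sqrt{\log\log m}\;\mathcal E_m(F)+\sqrt{\log^{n+1}m\,/\,m}\Big).$$
By Theorem 4, it is optimal for $F$ up to the factor and the additive term shown.

*Proof.* Combine Theorem 3, Lemma 1, Markov's inequality, and $\mathcal E_{m/2}\le2\mathcal E_m$. ∎

## 6 Case Studies

We evaluate $\mathcal E_m$ analytically. Write $\gamma(x)=\min_j\gamma_j(x)$, with $\gamma(x)=\infty$ if there is no contest at $x$.

**Proposition 1.** Let $0\le\alpha<2$.

- (a) If $\lambda\{\gamma\le r\}\le C_0r^\alpha$ for all $r>0$, then $\mathcal E_m=O(m^{-(1+\alpha)/(4+\alpha)})$.
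- (b) Suppose that, for some $c_0>0$ and all small $r$, the set of $x$ having a contest with $\gamma_j\le r$ and $G_j\ge c_0$ has measure at least $c_0r^\alpha$. Then $\mathcal E_m=\Omega(m^{-(1+\alpha)/(4+\alpha)})$.

*Proof.* For (a), we have $\Psi_\Delta\le\Delta^3/\max(\Delta,\gamma)^2$. Summing over dyadic ranges of $\gamma/\Delta$ gives
$$A(\Delta)\le\sum_{i\ge0}4^{1-i}\Delta\,C_0(2^i\Delta)^\alpha=O(\Delta^{1+\alpha}).$$

For (b), take $r=c_0^{4/3}\Delta$. Then $\Psi_\Delta\ge r$ on the stated set, so $A(\Delta)\ge c\Delta^{1+\alpha}$ for small $\Delta$. By monotonicity this holds on $(0,1]$ with a smaller $c$.

In both cases, minimize $\Delta^{1+\alpha}+1/(m\Delta^3)$ over $\Delta$. ∎

### 6.1 Two Modes in One Dimension

Let $X=[-1,1]$, $Des=[0,1]$ and $\varphi=\mathcal X\,Des$. Take $g=0$, $f_1=0$ and $f_2(x)=-|x|^{1/\alpha}$, with $f_2=0$ when $\alpha=0$.

There is one contest at each state. Its function $W(z)=\mathbb P(z+\mathbf v\in[0,1])$ has derivative bounded below by a positive constant on $[-1,0]$. Both parts of Proposition 1 apply, so
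$$\mathcal E_m\asymp m^{-(1+\alpha)/(4+\alpha)} .$$
Every exponent in $[\frac14,\frac12)$ therefore occurs, even though the nominal model is exactly right. The exponent $\frac14$ is the worst possible, since (7) gives $\mathcal E_m\le2m^{-1/4}$ for every system.

### 6.2 Transversal Switching

Let $F$ be $C^1$ near $X$. We say that it *switches transversally* if the following two conditions hold.

- For all live $s\in S$ and $u\ne u'$, the function $D(x)=W_s^F(F_u(x))-W_s^F(F_{u'}(x))$ has nonzero gradient at each of its zeros in $X$.
- At some interior point $x$ of a label region, exactly two modes are optimal for some $s\in S(x)$.

Since $\gamma_j\ge|D|$, compactness and the implicit function theorem give Proposition 1(a) with $\alpha=1$. Near the point in the second condition, $\gamma_j=|D|$. Also $G_j$ is bounded below there, because $\nabla D\ne0$. So part (b) holds too, and
$$\mathcal E_m(F)\asymp m^{-2/5}$$
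in every dimension.

Now suppose the components of $g$ lie in $\mathcal H_{SE}$. By (8) and Lemma 4, the strategy $\hat\pi$ is within $2T\Lambda\eta$ of optimal, and this is $\tilde O(m^{-1/2})$ by Lemma 1. A known norm bound turns this estimate into a certificate, through Markov's inequality. Without one, Theorem 4 shows that no procedure can certify a gap of smaller order than $m^{-2/5}$. The strategy is then closer to optimal than any sound procedure can establish.

### 6.3 Truncated Noise

The experiments in [1] use truncated Gaussian noise. It has a density, so Theorem 1 applies. With uniform data, the lower bound converges to the true optimum without any RKHS assumption, and the upper bound converges to $q_F^*$. For reach-avoid tasks whose target contains a translate of the noise support, Theorem 2(b) shows that no sound upper bound can do better. Theorems 3 and 4 do not cover this noise.

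## 7 Conclusion

With known additive noise, near-optimality of a switching strategy can be certified without regularity assumptions on the unknown dynamics. The conditions are a noise density, randomized data that cover the state space, a perturbed initial state, and either a time-bounded formula or noise of unbounded support. For Gaussian noise and uniform data, the near-ties between modes determine the best certifiable gap of each bounded system, up to the lower-order factors and additive terms in Theorems 3 and 4.

These results concern the dependence on the sample size, and the constants can be large. In the original units, $\Lambda$ is proportional to $|X|/\sigma^n$, and $T$ can be exponential in $1/\sigma^2$. We do not claim useful bounds from a few hundred samples. Sharp constants, and sharp rates for trajectory data and non-Gaussian noise, are not settled here.
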